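# Forward Looking Multiplicative Weights with Scheduled Rates: A Nearly 1/T Last Iterate for One Player, and the Price of Asking for Both

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the FLBR-MWU dynamics of Fasoulakis, Markakis, Pantazis and Varsos [9], an extra gradient method with an update rate $\eta$ and a much larger look-ahead rate $\xi$, on $n\times m$ zero-sum games with payoffs in $[0,1]$. We keep the update rule and the condition $\eta\xi<1$, but let the rates follow a schedule that depends only on a known horizon $T$.

If the two players may use different rates, then from the uniform start the last iterate of one designated player is $O(\log(nm)\log T/T)$-optimal in every game. No averaging, regularization or uniqueness of the equilibrium is needed. Two such runs give an approximate Nash equilibrium of the same accuracy.

A single run cannot serve both players this fast. Among predetermined schedules that satisfy the product condition, the best worst-case duality gap is $T^{-1/2}$ up to logarithmic factors. The worst case here ranges over games and over initial profiles bounded away from the boundary.

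Finally, if the look-ahead step is changed so that it responds to the opponent's history, a single run with common rates attains duality gap $O(\log(nm)/T)$.

## 1 Introduction

This paper is about how quickly multiplicative weights can solve a zero-sum game when the output is the last strategy computed. For time averages the picture is classical. The Multiplicative Weights Update method (MWU) has error $O(\sqrt{\log n/T})$ after $T$ iterations [11], and its extra gradient and optimistic variants have error $O(\log n/T)$ [17, 18].

Last iterates behave much worse. Those of MWU do not converge [1]. Those of optimistic MWU (OMWU) converge in games with a unique equilibrium [8, 20], but at a speed that depends on the payoffs. Cai et al. [2] showed that this dependence is unavoidable for constant rates: even in $2\times2$ games, the duality gap can be a constant at arbitrarily late times. The known ways of obtaining a rate close to $1/T$ change the method, by adding a regularizer [5] or by playing averages [3].

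Fasoulakis et al. [9] proposed a different use of the extra gradient step. In their Forward Looking Best-Response MWU method (FLBR-MWU), the intermediate step has a large rate $\xi$ and so approximates a best response, while the update step has a small rate $\eta$. They proved last-iterate convergence for games with a unique equilibrium, for small $\eta$ and large $\xi$ with $\eta\xi<1$. They also observed large speedups in experiments, and suggested varying the rates over time.

This raises two questions. (i) Can a long look-ahead make the last iterate of a purely multiplicative method as fast as the averages, in every game? (ii) What are the limits of the method under the condition $\eta\xi<1$?

### 1.1 Our Contribution

We allow the rates to depend on the iteration and on the horizon $T$, but not on the game. We call a schedule *stable* if, in each iteration, each player's update rate times the opponent's look-ahead rate is less than one. Let all initial probabilities be at least $e^{-L}$. For the uniform start, $L=\ln\max\{n,m\}$.

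- **One player (Theorem 1).** There is a stable schedule, with different rates for the two players, for which the row player's last iterate is $10L\ln T/T$-optimal in every game. Her update rate decreases geometrically, while the opponent's rates increase geometrically. A second run with the roles exchanged gives a full approximate equilibrium. In symmetric games one run is enough.

- **Both players (Theorems 3 and 4).** For every stable schedule, some $2\times2$ game and some start with $L=\ln10$ leave a duality gap of at least $1/(5\sqrt{T+1})$. Conversely, a stable schedule that is common to the two players guarantees a gap of $O(L\log^{3/2}T/\sqrt T)$ in every game. The optimal exponent for stable schedules is therefore exactly $1/2$.

- **A look-ahead with memory (Theorem 5).** Suppose that the intermediate step responds to a weighted history of the opponent's strategies, and the update step is left as it is. Then one run with common rates has duality gap at most $11L/T$.

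To our knowledge, Theorem 1 is the first game-independent last-iterate bound of order $1/T$, up to logarithms, for a method that consists only of multiplicative updates with positive rates. The previous payoff-independent guarantee for FLBR-MWU is that it reaches an $\varepsilon$-equilibrium within $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations, using rates that violate $\eta\xi<1$ [10].

Our upper bounds need $T$ in advance and concern iteration $T$ only. They do not improve on the $O(\log n/T)$ bound that [3] obtains at all times by playing averages. The improvement is within the class of methods whose output is itself an MWU iterate.

### 1.2 A Revealing Example

Consider matching pennies with stakes $\sigma\in(0,1/2]$:
$$R=\begin{pmatrix}\frac12+\sigma&\frac12-\sigma\\ \frac12-\sigma&\frac12+\sigma\end{pmatrix}.$$
Write $x=\frac12(1+\tanh a,\,1-\tanh a)$ and $y=\frac12(1+\tanh b,\,1-\tanh b)$. The equilibrium is $a=b=0$, and the duality gap is $\sigma(|\tanh a|+|\tanh b|)$. If the row player has rates $\eta,\xi$ and the column player has rates $\eta',\xi'$, one iteration is the map
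$$a\mapsto a+\eta\sigma\tanh(b-\xi'\sigma\tanh a),\qquad b\mapsto b-\eta'\sigma\tanh(a+\xi\sigma\tanh b).\tag{1}$$

For stable rates, this map multiplies areas by at least $(1-\sigma^2)^2$. Bringing all states close to the origin therefore takes about $1/\sigma^2$ iterations.

A set of states can, however, change its shape much sooner than it loses its area. Near the origin, orbits roughly follow the ellipses $a^2/\eta+b^2/\eta'=\text{const}$, and a revolution takes about $1/(\sigma\sqrt{\eta\eta'})$ iterations. If $\eta$ decreases and $\eta'$ increases with a fixed product, the ellipses become thin and tall. The row player should then approach her optimal strategy on the time scale $1/\sigma$, while the column player moves away from his. This last picture is only a motivation, and the proof of Theorem 1 does not use it.

### 1.3 Related Work

The closest works are [9] and its sequel [10]. Besides the bound quoted above, [10] gives a game-dependent geometric rate for games with a unique equilibrium. Hadiji and Sachs [12] study optimistic exponential weights with unequal step sizes for the two players, and prove asymptotic convergence under a condition on their product. Wu et al. [21] accelerate the last iterate of the extra gradient method to a nearly optimal rate by step sizes alone, for unconstrained biaffine problems.

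Among methods with additional mechanisms, entropy regularization gives $O(\log n\log T/T)$ for a known horizon [5]. Anchoring gives $O(1/T)$ with polynomial dependence on the dimension [4]. General algorithms based on matrix-vector products can beat $1/T$ [13], so we make no claim of optimality among all algorithms.

Our proofs build on several known ideas.

- We compare the learner with a moving average of her own iterates. This device is due to Zamani and Glineur [22] for the subgradient method, and was extended to mirror descent by Liu and Zhou [14]. In those works the objective is fixed. Lemma 1 lets the payoff vectors come from an arbitrary opponent, and charges the error to his weighted regret.
- Lemma 2 is a version of the standard regret bound for optimistic learning. The cancellation of its error term follows [18, 19].
- The iteration in Theorem 1 is an entropic instance of the primal-dual method of Chambolle and Pock [6], who proved $O(1/T)$ bounds for averages. For the last iterate of the Euclidean method with constant steps, the known gap bound is $O(1/\sqrt T)$ [16].
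- Training against a best-responding opponent appears in exploitability descent [15].
- Volume arguments for learning dynamics were developed by Cheung and Piliouras [7]. We use one to obtain a lower bound on rates.

## 2 Basic Definitions

### 2.1 Zero-sum Games and Approximate Equilibria

A game is a matrix $R\in[0,1]^{n\times m}$ with $n,m\ge2$. The row player chooses $x\in\Delta_n$ to maximize $x^\top Ry$, and the column player chooses $y\in\Delta_m$ to minimize it. Let $v$ be the value of the game, and let $(x^*,y^*)$ be any Nash equilibrium.

**Definition 1.** The errors of the two players are
$$\varepsilon_r(x)=v-\min_j(R^\top x)_j,\qquad \varepsilon_c(y)=\max_i(Ry)_i-v .$$
A strategy is *$\varepsilon$-optimal* if its error is at most $\varepsilon$. The *duality gap* is $V(x,y)=\varepsilon_r(x)+\varepsilon_c(y)$.

A profile with $V\le\varepsilon$ is an $\varepsilon$-Nash equilibrium. The *transposed game* has entries $1-R_{ij}$ in position $(j,i)$. It exchanges the roles of the players, and their errors.

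Throughout, every coordinate of the initial profile $(x^0,y^0)$ is at least $e^{-L}$. In particular $L\ge\ln2$. We write $D(w\|p)=\sum_iw_i\ln(w_i/p_i)$ for the Kullback-Leibler divergence. It is convex in $w$, and $D(w\|x^0)\le L$ for all $w\in\Delta_n$.

### 2.2 Multiplicative Updates

For a positive distribution $p$ and a vector $g$, we write $p'\propto p\,e^{g}$ for the distribution $p'_i=p_ie^{g_i}/Z$, where $Z=\sum_ip_ie^{g_i}$. For every distribution $w$,
$$D(w\|p')=D(w\|p)-\langle w,g\rangle+\ln Z.\tag{2}$$
Jensen's inequality and Hoeffding's lemma give
$$\langle p,g\rangle\le\ln Z\le\langle p,g\rangle+\tfrac18\big(\max_ig_i-\min_ig_i\big)^2.\tag{3}$$
Taking $w=p'$ in (2), and using (3), we get
$$\langle p',g\rangle\ge\ln Z\ge\max\Big\{\langle p,g\rangle,\ \max_i(g_i+\ln p_i)\Big\}.\tag{4}$$
Finally, if $c$ has entries in $[0,1]$, Pinsker's inequality gives
$$|\langle w-p,c\rangle|\le\sqrt{D(w\|p)/2}.\tag{5}$$

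## 3 FLBR-MWU with Scheduled Rates

### 3.1 Definition of the Dynamics

A *schedule* is a list of finite nonnegative numbers $(\eta_t,\xi_t,\eta'_t,\xi'_t)$, $t=1,\dots,T$, fixed independently of the game and of the initial profile. Iteration $t$ begins with the intermediate best response (IBR) step
$$\hat x^t\propto x^{t-1}e^{\xi_tRy^{t-1}},\qquad \hat y^t\propto y^{t-1}e^{-\xi'_tR^\top x^{t-1}},\tag{6}$$
and ends with the update step
$$x^t\propto x^{t-1}e^{\eta_tR\hat y^t},\qquad y^t\propto y^{t-1}e^{-\eta'_tR^\top\hat x^t}.\tag{7}$$

**Definition 2.** A schedule is *stable* if $\eta_t\xi'_t<1$ and $\eta'_t\xi_t<1$ for all $t$. It is *common* if $\eta'_t=\eta_t$ and $\xi'_t=\xi_t$ for all $t$.

Constant common schedules give the dynamics of [9], and for them stability is the condition $\eta\xi<1$.

For $T\ge2$ we set $q=T^{2/T}$ and $\lambda=q-1$. Since $2\ln T/T<3/4$, and $u\le e^u-1\le3u/2$ on $[0,3/4]$, we have
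$$q^T=T^2,\qquad \frac{2\ln T}{T}\le\lambda\le\frac{3\ln T}{T}.\tag{8}$$

### 3.2 Main Results

**Theorem 1.** Let $T\ge2$. Put $s_0=0$ and $s_t=q^{t-1}/2$ for $t\ge1$. The schedule
$$\eta_t=q^{-t},\qquad \xi_t=0,\qquad \eta'_t=s_{t-1},\qquad \xi'_t=s_{t-1}+s_t$$
is stable, and in every game the dynamics (6)–(7) satisfy
$$\varepsilon_r(x^T)\le\frac{10L\ln T}{T}.$$

The proof has three parts. Lemma 1 bounds the error of the last iterate of MWU in terms of the opponent's regret, whatever the opponent does. Lemma 2 bounds that regret when the opponent looks ahead. Theorem 2 combines the two, and Theorem 1 is a special case of it.

All three parts use the following notation. Fix $S>0$ and numbers $1=A_0<A_1<\dots<A_T$, and put
$$a_t=A_t-A_{t-1},\qquad \eta_t=S\Big(\frac1{A_{t-1}}-\frac1{A_t}\Big)=\frac{Sa_t}{A_{t-1}A_t}.\tag{9}$$
Let $\omega_t=1/A_t-1/A_{t+1}$ for $1\le t<T$, and $\omega_T=1/A_T$. Then $\sum_{t=k}^T\omega_t=1/A_k$.

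The row player updates by $x^t\propto x^{t-1}e^{\eta_tR\hat y^t}$. We write
$$p_t=(x^t)^\top R\hat y^t,\qquad d_t=D(x^t\|x^{t-1}),$$
$$\mathrm{Reg}_t=\sum_{k=1}^ta_kp_k-\min_j\sum_{k=1}^ta_k(R^\top x^k)_j,\qquad \mathrm{Reg}_0=0 .$$

**Lemma 1.** For arbitrary $\hat y^1,\dots,\hat y^T\in\Delta_m$,
$$\varepsilon_r(x^T)\le\frac LS+\frac S{8A_T}+\sum_{t=1}^T\omega_t\,\mathrm{Reg}_t-\frac1S\sum_{t=1}^TA_{t-1}d_t .$$

*Proof.* Define
$$w^t=\frac1{A_t}\Big(x^*+\sum_{k=1}^ta_kx^k\Big),\qquad P_t=\frac1{A_t}\Big(v+\sum_{k=1}^ta_kp_k\Big).$$
Since $(x^*)^\top Ry\ge v$, the definition of $\mathrm{Reg}_t$ gives
$$(w^t)^\top Ry\ge P_t-\mathrm{Reg}_t/A_t\qquad\text{for all }y\in\Delta_m.\tag{10}$$

Apply (2) to the update at time $t$, once with $w=w^{t-1}$ and once with $w=x^t$, and subtract. This gives
$$D(w^{t-1}\|x^t)=D(w^{t-1}\|x^{t-1})-d_t+\eta_t\big(p_t-(w^{t-1})^\top R\hat y^t\big).$$

Let $E_t=A_tD(w^t\|x^t)$. Since $A_tw^t=A_{t-1}w^{t-1}+a_tx^t$, convexity yields $E_t\le A_{t-1}D(w^{t-1}\|x^t)$. We now use (9), and (10) at time $t-1$ with $y=\hat y^t$:
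$$E_t\le E_{t-1}-A_{t-1}d_t+\frac{Sa_t}{A_t}\Big(p_t-P_{t-1}+\frac{\mathrm{Reg}_{t-1}}{A_{t-1}}\Big).$$

The choice of $\eta_t$ makes the payoff terms telescope, because $\frac{a_t}{A_t}(p_t-P_{t-1})=P_t-P_{t-1}$. We sum over $t$ and use $E_0\le L$ and $P_0=v$:
$$\frac{E_T}S+v-P_T\le\frac LS+\sum_{t=1}^{T-1}\omega_t\,\mathrm{Reg}_t-\frac1S\sum_{t=1}^TA_{t-1}d_t.\tag{11}$$

By (10) at time $T$, we have $\varepsilon_r(w^T)\le v-P_T+\omega_T\mathrm{Reg}_T$. By (5) and the AM-GM inequality,
$$\varepsilon_r(x^T)\le\varepsilon_r(w^T)+\sqrt{\frac{E_T}{2A_T}}\le\varepsilon_r(w^T)+\frac{E_T}S+\frac S{8A_T}.$$
Combining these two bounds with (11) proves the lemma. ∎

Next we specify the opponent. Given $\theta_1\ge\dots\ge\theta_T>0$, let
$$\hat y^t\propto y^0\exp\Big(-\theta_tR^\top\Big(\sum_{k=1}^{t-1}a_kx^k+a_tx^{t-1}\Big)\Big).\tag{12}$$
Thus he responds to the weighted history of the row player, with $x^{t-1}$ standing in for the unknown $x^t$.

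**Lemma 2.** Under (12), for every $1\le t\le T$,
$$\mathrm{Reg}_t\le\frac L{\theta_t}+\frac14\sum_{k=1}^t\theta_ka_k^2d_k .$$

*Proof.* For $c\in\mathbb R^m$ let $F_\theta(c)=-\frac1\theta\ln\sum_jy^0_je^{-\theta c_j}$. We have $F_\theta(0)=0$ and $F_\theta(c)\le\min_jc_j+L/\theta$. By the power mean inequality, $F_\theta(c)$ is nonincreasing in $\theta$.

Put $\ell_k=a_kR^\top x^k$, $h_k=a_kR^\top x^{k-1}$ and $C_k=\sum_{i\le k}\ell_i$. Then $\hat y^k\propto y^0e^{-\theta_k(C_{k-1}+h_k)}$. Hence, for every vector $u$,
$$F_{\theta_k}(C_{k-1}+h_k+u)-F_{\theta_k}(C_{k-1}+h_k)=-\frac1{\theta_k}\ln\sum_j\hat y^k_je^{-\theta_ku_j}.$$

We use this identity twice.

- For $u=-h_k$, the right side is at most $-\langle\hat y^k,h_k\rangle$, by the lower bound in (3).
- For $u=\ell_k-h_k$, the entries of $u$ lie in an interval of length $a_k\sqrt{2d_k}$, by (5). By the upper bound in (3), the right side is at least $\langle\hat y^k,\ell_k-h_k\rangle-\theta_ka_k^2d_k/4$.

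Subtracting, and using $\langle\hat y^k,\ell_k\rangle=a_kp_k$, we obtain
$$F_{\theta_k}(C_k)\ge F_{\theta_k}(C_{k-1})+a_kp_k-\theta_ka_k^2d_k/4 .$$
For $k\ge2$ we also have $F_{\theta_k}(C_{k-1})\ge F_{\theta_{k-1}}(C_{k-1})$. It remains to sum over $k\le t$ and to use $F_{\theta_t}(C_t)\le\min_j(C_t)_j+L/\theta_t$. ∎

**Theorem 2.** Suppose that the row player uses the rates (9), that $\hat y^t$ is given by (12), and that $\eta_t\theta_ta_t\le4$ for all $t$. Then
$$\varepsilon_r(x^T)\le\frac LS+L\sum_{t=1}^T\frac{\omega_t}{\theta_t}+\frac S{8A_T}.$$

*Proof.* Substitute Lemma 2 into Lemma 1. Since $\sum_{t\ge k}\omega_t=1/A_k$, the coefficient of $d_k$ is
$$\frac{\theta_ka_k^2}{4A_k}-\frac{A_{k-1}}S=\frac{A_{k-1}}S\Big(\frac{\eta_k\theta_ka_k}4-1\Big)\le0 .\qquad∎$$

The hypothesis constrains only the product of the two players' rates. This is why the row player's rate can become very small while the opponent's becomes very large.

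*Proof of Theorem 1.* The schedule is stable, since $\eta_t\xi'_t\le2\eta_ts_t=1/q<1$ and $\eta'_t\xi_t=0$.

Take $A_t=q^t$, $S=1/\lambda$ and $\theta_t=1/(2\lambda)$. Then (9) gives $\eta_t=q^{-t}$ and $a_t=\lambda q^{t-1}$. Thus $\theta_ta_t=s_t$ and $\eta_t\theta_ta_t<1/2$.

Because $\xi_t=0$, we have $\hat x^t=x^{t-1}$. The column player's updates therefore give
$$y^{t-1}\propto y^0\exp\Big(-R^\top\sum_{k=1}^{t-2}s_kx^k\Big).$$
His IBR step multiplies this by $\exp(-(s_{t-1}+s_t)R^\top x^{t-1})$, and the result is exactly (12). This includes the case $t=1$, as $s_0=0$.

By Theorem 2, the bound $\sum_t\omega_t\le1$, and (8),
$$\varepsilon_r(x^T)\le3L\lambda+\frac1{8\lambda T^2}\le\frac{9L\ln T}T+\frac1{16T\ln T}\le\frac{10L\ln T}T .\qquad∎$$

**Corollary 1.** Let $x^T$ be as in Theorem 1, and let $\tilde y^T$ be the last row iterate of the same schedule on the transposed game. Then $V(x^T,\tilde y^T)\le20L\ln T/T$. If the game is symmetric, meaning that $R_{ij}+R_{ji}=1$ for all $i,j$, then $V(x^T,x^T)\le20L\ln T/T$.

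*Proof.* The first claim is Theorem 1 applied twice. A symmetric game equals its transposed game, so $\varepsilon_c(x)=\varepsilon_r(x)$ for all $x$. ∎

**Remark 1.** A run of Theorem 1 needs two matrix-vector products per iteration, namely $R^\top x^{t-1}$ and $R\hat y^t$. The two runs together thus cost as much as one run of the original dynamics.

## 4 Both Players in a Single Run

Theorem 1 says nothing about $y^T$. We first show that no stable schedule gives both players a comparable guarantee.

**Theorem 3.** For any schedule, let $H=\sum_{t=1}^T(\eta_t\xi'_t+\eta'_t\xi_t)$. There are a $2\times2$ game with a unique equilibrium, and an initial profile with all probabilities at least $1/10$, for which (6)–(7) give
$$V(x^T,y^T)\ge\frac{0.46}{\sqrt{2H+4}} .$$
In particular, for a stable schedule, $V(x^T,y^T)\ge1/(5\sqrt{T+1})$.

*Proof.* Take the game of Section 1.2 with $\sigma=(2H+4)^{-1/2}$. Then $\sigma\le1/2$ and $\sigma^2H\le1/2$. Since $Ry=(\frac12+\sigma\tanh b,\ \frac12-\sigma\tanh b)$, and likewise for $R^\top x$, iteration $t$ is the map (1) with the rates of that iteration.

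The derivative and all difference quotients of $\tanh$ lie in $[0,1]$. Hence the Jacobian of this map has the form
$$M=\begin{pmatrix}1-\sigma^2\eta_t\xi'_tc_1c_2&\sigma\eta_tc_1\\-\sigma\eta'_tc_3&1-\sigma^2\eta'_t\xi_tc_3c_4\end{pmatrix},\qquad c_1,\dots,c_4\in[0,1].$$
For the same reason, the difference between the images of any two points is a matrix of this form applied to the difference of the points.

The diagonal entries of $M$ are positive, and the product of its off-diagonal entries is nonpositive. Therefore
$$\det M\ge(1-\sigma^2\eta_t\xi'_t)(1-\sigma^2\eta'_t\xi_t)>0 .$$
So each iteration is injective, and the composition of all $T$ iterations has Jacobian determinant at least $1-\sigma^2H\ge1/2$.

By the change of variables formula, the image of $[-1,1]^2$ has area at least $2$. It cannot be contained in $[-\frac12,\frac12]^2$, whose area is $1$. Thus some start in $[-1,1]^2$ ends with $\max\{|a|,|b|\}>1/2$, where the gap exceeds $\sigma\tanh(1/2)>0.46\sigma$. All probabilities of that start are at least $(1-\tanh1)/2>1/10$.

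For a stable schedule we have $H<2T$, which gives the last claim. ∎

**Remark 2.** Under a common schedule, transposing the game exchanges the two trajectories. A worst-case guarantee for one player then holds for the other as well. By Theorem 3, no stable common schedule can satisfy Theorem 1 for large $T$, so unequal rates are necessary there.

The lower bound is tight up to logarithmic factors, already for common schedules.

**Theorem 4.** Let $T\ge2$. Under the stable common schedule $\eta_t=\frac12\sqrt\lambda\,q^{-t}$, $\xi_t=1/(2\eta_t)$, the dynamics (6)–(7) satisfy, in every game,
$$V(x^T,y^T)\le\frac{41L(\ln T)^{3/2}}{\sqrt T}.$$

The proof is in the Appendix.

The area argument of Theorem 3 uses the fact that the state of the method is just the current profile. The barrier disappears once the IBR step may remember the opponent's past strategies. We keep the update step (7) with $\eta'_t=\eta_t$, and replace (6) by (12) together with its mirror image
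$$\hat x^t\propto x^0\exp\Big(\theta_tR\Big(\sum_{k=1}^{t-1}a_ky^k+a_ty^{t-1}\Big)\Big).\tag{13}$$
This variant still uses four matrix-vector products per iteration, and it stores one extra vector per player.

**Theorem 5.** Let $N_t=T-t+3$ and $\Pi=(T+1)(T+2)(T+3)$. Put
$$A_t=\frac{\binom{T+3}3}{\binom{N_t}3},\qquad \eta_t=\frac{TN_t(N_t-1)}{\Pi},\qquad \theta_t=\frac{4(N_t+1)(N_t-2)}{3T},$$
and $a_t=A_t-A_{t-1}$. In every game, the dynamics (12), (13), (7) satisfy $V(x^T,y^T)\le11L/T$.

*Proof.* By Pascal's rule, $\eta_t$ satisfies (9) with $S=T/3$. The numbers $\theta_t$ are positive and decreasing. We have $a_t/A_t=3/(N_t+1)$ and $a_t/A_{t-1}=3/(N_t-2)$, so
$$\eta_t\theta_ta_t=S\theta_t\cdot\frac{a_t}{A_t}\cdot\frac{a_t}{A_{t-1}}=4 .$$

Next, $\omega_t=3(N_t-1)(N_t-2)/\Pi$ for all $t$, including $t=T$. Hence $\omega_t/\theta_t\le9T/(4\Pi)$. Also $S/(8A_T)=T/(4\Pi)$. Since $\Pi\ge T^3$ and $\Pi\ge6T^2$, Theorem 2 gives
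$$\varepsilon_r(x^T)\le\frac{3L}T+\frac{9L}{4T}+\frac1{24T}\le\frac{11L}{2T}.$$
The same argument in the transposed game bounds $\varepsilon_c(y^T)$. ∎

We leave open the optimal rate for both players under (6)–(7) when the products $\eta\xi$ may be unbounded, or when the rates may depend on the observed payoffs. Theorem 3 shows only that a predetermined schedule with worst-case gap $\varepsilon$ must have $H=\Omega(\varepsilon^{-2})$.

## Appendix: Omitted Proof

**Proof of Theorem 4.** The difficulty is that the IBR step may overlook a profitable strategy whose current weight is tiny. We show that it is nevertheless an approximate best response to a nearby profile, and we build the comparison point from these nearby profiles.

Write $z=(x,y)$ and $Qz=(Ry,-R^\top x)$. Then $\langle z,Qz'\rangle=-\langle z',Qz\rangle$. For any vector $W\in\mathbb R^n\times\mathbb R^m$, let $V(W)=\max_z\langle z,QW\rangle$, where $z$ ranges over profiles. This function is convex and positively homogeneous, and on profiles it is the duality gap. Divergences between profiles are summed over the two players, and normalization is done separately for each player.

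Put $\eta_0=\sqrt\lambda/2$ and $S=\eta_0/\lambda$. Then $\eta_t=\eta_0q^{-t}$, $\sum_{t\ge1}\eta_t\le S$ and $\eta_0S=1/4$. Let
$$U_t=\sum_{k=1}^t\eta_k\hat z^k,\qquad S_t=\sum_{k=1}^t\eta_k,\qquad \bar z^t=U_t/S_t\quad(t\ge1).$$

*Step 1: the accumulated look-ahead.* We have $z^t\propto z^0e^{QU_t}$. Let $\Phi_t$ be the sum of the logarithms of the two normalizing constants in this formula. By (3),
$$\Phi_t-\Phi_{t-1}\le\eta_t\langle z^{t-1},Q\hat z^t\rangle+\eta_t^2/4.\tag{14}$$
By (4) applied to the IBR step, $\langle\hat z^t,Qz^{t-1}\rangle\ge\langle z^{t-1},Qz^{t-1}\rangle=0$. So the inner product in (14) is nonpositive, and $\Phi_t\le\eta_0S/4\le L$.

The last inequality in (4) now bounds $V(U_t)$. Identity (2), together with $\langle\bar z^t,QU_t\rangle=0$, bounds the divergence of $\bar z^t$. We get
$$V(U_t)\le\Phi_t+2L\le3L,\qquad D(\bar z^t\|z^t)=D(\bar z^t\|z^0)+\Phi_t\le3L.\tag{15}$$

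*Step 2: the nearby profile.* Let $W_t=z^{t-1}+U_{t-1}/\xi_t$. Then $\hat z^t\propto z^0e^{\xi_tQW_t}$, so (4) gives
$$\langle\hat z^t,QW_t\rangle\ge V(W_t)-2L/\xi_t.\tag{16}$$

Put $\beta_t=S_{t-1}/\xi_t\le2S\eta_t$ and $\tilde z^t=W_t/(1+\beta_t)$. The profile $\tilde z^t$ is a mixture of $z^{t-1}$ and $\bar z^{t-1}$, with weight at most $\beta_t$ on the latter, and $\tilde z^1=z^0$. Write $r_t=V(\tilde z^t)\ge0$. Homogeneity of $V$, convexity of $D$ and (15) give
$$r_t\le V(W_t),\qquad D(\tilde z^t\|z^{t-1})\le6LS\eta_t.\tag{17}$$

For any profile $w$, it follows from (15), (16) and (17) that
$$\langle z^{t-1}-w,Q\hat z^t\rangle=\big\langle\hat z^t,\,Q(w+U_{t-1}/\xi_t-W_t)\big\rangle\le V(w)-r_t+5L/\xi_t .$$
We combine this with (2) and (14), and use $1/\xi_t=2\eta_t$ and $1/4\le L$:
$$D(w\|z^t)\le D(w\|z^{t-1})+\eta_t\big(V(w)-r_t\big)+11L\eta_t^2.\tag{18}$$

*Step 3: the moving comparison point.* Let $w^0=(x^*,y^*)$ and $G_0=0$, and define
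$$w^t=\frac{w^{t-1}+\lambda\tilde z^t}q,\qquad G_t=\frac{G_{t-1}+\lambda r_t}q .$$
Then $V(w^t)\le G_t$ by convexity, and $\lambda(G_t-r_t)=G_{t-1}-G_t$. By (17),
$$D(w^t\|z^{t-1})\le q^{-1}D(w^{t-1}\|z^{t-1})+6\lambda LS\eta_t .$$

Apply (18) with $w=w^t$, and multiply by $\lambda/\eta_t=q^t/S$. The quantity $E_t=\frac{q^t}SD(w^t\|z^t)+G_t$ then satisfies
$$E_t\le E_{t-1}+6L\lambda^2S+11L\lambda\eta_t .$$
We have $E_0\le2L/S=4L\sqrt\lambda$, $\ \lambda^2S=\lambda^{3/2}/2$ and $\lambda\sum_t\eta_t\le\sqrt\lambda/2$. Hence
$$E_T\le L\sqrt\lambda\,(9.5+3\lambda T).$$

Finally, apply (5) to both players, and then the AM-GM inequality:
$$V(z^T)\le G_T+\sqrt{D(w^T\|z^T)}\le E_T+\frac S{4q^T}.$$
By (8), the last term equals $\sqrt\lambda/(8\lambda T^2)$, which is at most $L\sqrt\lambda/2$. Using (8) once more, together with $\ln T\ge\ln2$, we conclude that
$$V(z^T)\le L\sqrt\lambda\,(10+9\ln T)\le\frac{41L(\ln T)^{3/2}}{\sqrt T}.\qquad∎$$
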